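# Frugal beliefs are finite-dimensional: a Weyl law for costly inference on the torus

Claude

*Autonomous unpublished manuscript*

**Significance.** Exact inference in a nonlinear world usually requires tracking infinitely many numbers, so brains and machines are thought to settle for approximations. We show that a finite description can be exactly optimal once knowledge has a price. The result holds for smooth, noisy systems with periodic state variables, observed through an image-like sensor. In nondegenerate tasks, the number of variables worth tracking is set, to leading order at small prices, by three quantities: the price, the process noise, and the number of state variables.

**Abstract.** Frugal agents pay for the mutual information between a hidden state and their memory. We determine the dimension of their optimal beliefs in a class of nonlinear control problems, optimizing steady-state cost over all recursive strategies. The state lies on an $n$-dimensional torus and follows smooth controlled dynamics with Gaussian noise of variance $\sigma^2$. The sensor reports every Fourier mode of the state in white noise, with gains that decay as a power law. In this class the Bayesian posterior is infinite-dimensional. We prove that at any positive price $\lambda$, every optimal belief is a Lipschitz function of the action and finitely many of its own moments. The optimum is attained by a deterministic recursion on those variables, and there is no lossless phase. If the dynamics have a nonvanishing Jacobian and sensing has some value for the task, the Hausdorff dimension of the optimal beliefs is asymptotic to $\omega_n\sigma^{-n}(\log 1/\lambda)^{n/2}$ as $\lambda\to0$, where $\omega_n$ is the volume of the unit ball. This leading term does not depend on the loss, the nonlinearity, or the sensor gains.

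---

An agent that cannot see the state of the world must carry a summary of its evidence from one moment to the next. With linear dynamics and Gaussian noise, a mean and a covariance suffice. Such finite summaries are exceptional, and nonlinear filtering problems typically have none [1–3]. Practical methods therefore project the posterior onto a chosen family [4, 5] or store it in finitely many memory states, and theory describes how the resulting error shrinks as the representation grows [6–8]. In these approaches the size of the representation is imposed from outside.

Olivos-Castillo, Schrater, and Pitkow [9] proposed letting the objective decide. Their frugal agent is charged for the information that its belief holds about the state. In a linear–Gaussian approximation, they found that inference stays lossless up to a critical price and becomes lossy beyond it. Simulations led them to suggest that their principles extend to nonlinear systems, and they identified non-Gaussian beliefs as a necessary next step. Information costs are known to switch off directions in other linear–Gaussian models [10–12], where the unconstrained solution is already finite-dimensional. More general treatments give optimality conditions for memoryless or finite models [13, 14].

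The closest geometric results come from economics and optimal transport. In one-shot information design with finitely many relevant moments, optimal posterior means lie on a set whose dimension is controlled by the Hessian of a given payoff [15–17]. A filter poses three further difficulties. Every moment of its belief may matter. The payoff from a belief is an unknown value function, which depends on everything the agent will later forget. And a change in today's representation alters the distribution of tomorrow's states and evidence.

Here we resolve these difficulties for a class of nonlinear, partially observed control problems on the torus. First, any positive price makes the optimal filter exactly finite-dimensional. Second, every update discards information, so the lossless phase of the linear theory is absent. Third, under two nondegeneracy conditions, the dimension obeys a Weyl law: up to a boundary term, it counts the Fourier modes whose power is attenuated by one step of process noise to no less than the price.

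## Results

### Frugal control in a nonlinear world

The hidden state consists of $n$ angles, $s_t\in\mathbb T=(\mathbb R/2\pi\mathbb Z)^n$. The action set $A\subset\mathbb R^m$ is a finite union of disjoint compact convex sets, which covers both discrete choices and bounded continuous controls. The state evolves as

$$s_{t+1}=F(s_t,a_t)+w_t,\qquad w_t\sim\mathcal N(0,\sigma^2\mathbf I),\quad \sigma>0,\tag{1}$$

and the agent incurs a loss $\ell(s_t,a_t)$. Both $F$ and $\ell$ are smooth on $\mathbb T\times\mathbb R^m$.

Let $(e_k)_{k\in\mathbb Z^n}$ be the real Fourier basis. Thus $e_0=1$, and each pair $\pm k\neq0$ indexes $\sqrt2\cos(k\cdot s)$ and $\sqrt2\sin(k\cdot s)$. The sensor has one channel per mode:

$$o_{t,k}=g_k\,e_k(s_t)+v_{t,k},\qquad v_{t,k}\sim\mathcal N(0,1).\tag{2}$$

All noises are independent. The gains $g_k=g_{-k}$ lie between two positive multiples of $(1+|k|)^{-r}$, for some $r>n/2$. Equivalently, the agent sees a blurred spot at position $s_t$ in white noise, an idealization of a camera or a neural population code [18]. The channels with $|k|=1$ are the angular analogue of the sensor in [9]. The others may be arbitrarily faint, provided they follow the power law.

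A *strategy* consists of a memory $b_t$ in any standard Borel space, a possibly random update $b_{t+1}\sim\pi^b(\cdot\mid b_t,o_{t+1})$, an action rule $a_t=\pi^a(b_t)$, and a stationary law for $(s_t,b_t)$. Following [9], its cost is

$$J=\mathbb E\,\ell(s_t,a_t)+\lambda\,I(s_t;b_t).\tag{3}$$

Information is measured in nats. Everything carried to the next step belongs to $b_t$ and is charged.

The *belief* $\mu_t$ is the conditional law of $s_t$ given $b_t$. The *dimension* of a strategy is the least Hausdorff dimension of a Borel set containing $(\mu_t,a_t)$ with probability one, in the metric $\|\mu-\mu'\|_1+|a-a'|$. This definition does not depend on how the memory is encoded. Finally, set

$$K_\lambda=\sigma^{-1}\sqrt{\max\{\log(1/\lambda),0\}},\qquad N(K)=\#\{k\in\mathbb Z^n:0<|k|\le K\}.$$

Constants $C,c>0$ may depend on the world $(A,F,\ell,\sigma,g)$, but not on $\lambda$ or the strategy.

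### Principles of nonlinear frugal inference

#### Any price closes the filter

**Theorem 1.** *In the model of Eqs. 1–3, an optimal strategy exists for every $\lambda\ge0$. There is a constant $C$ with the following property. For every $\lambda>0$ and every optimal strategy, the belief $\mu_t$ is almost surely a Lipschitz function of the vector*

$$z_t=\Big(a_t,\ \big(\mathbb E[e_k(F(s_t,a_t))\mid b_t]\big)_{0<|k|\le K_\lambda+C}\Big).$$

*A deterministic Borel recursion $z_{t+1}=f(z_t,o_{t+1})$, with memory $z_t$ alone, reproduces the stationary law of $(s_t,\mu_t,a_t)$ and is therefore optimal.*

The low moments determine the entire conditional density, including all its high modes. No additional memory can lower the cost. The picture resembles an inertial manifold [19], although here the reduction is produced by optimization.

#### Every update forgets

Let $\nu_{t+1}$ be the conditional law of $s_{t+1}$ given $(b_t,o_{t+1})$. A lossless update would have $\mu_{t+1}=\nu_{t+1}$.

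**Corollary 2.** *In the model of Eqs. 1–3, for every $\lambda>0$ and every optimal strategy, $\mu_{t+1}\ne\nu_{t+1}$ almost surely. In particular, $I(s_{t+1};b_{t+1})<I(s_{t+1};b_t,o_{t+1})$.*

The critical price is therefore zero throughout this class.

#### Noise and price set the dimension

The count in Theorem 1 is sharp under two conditions.

- **(H1)** The Jacobian determinant of $s\mapsto F(s,a)$ never vanishes for $a\in A$.
- **(H2)** When $\lambda=0$, no constant action is optimal.

The first prevents the dynamics from collapsing the state space. The second excludes only tasks in which sensing is useless.

**Theorem 3.** *In the model of Eqs. 1–3, assume (H1) and (H2). There is a constant $C$ such that, for every $\lambda>0$, the dimension $d$ of every optimal strategy satisfies*

$$N(K_\lambda-C)\ \le\ d\ \le\ m+N(K_\lambda+C).$$

*Consequently, as $\lambda\to0$,*

$$d=\frac{\omega_n}{\sigma^n}\Big(\log\frac1\lambda\Big)^{n/2}+O\Big(\Big(\log\frac1\lambda\Big)^{(n-1)/2}\Big),\tag{4}$$

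*where $\omega_n$ is the volume of the unit ball in $\mathbb R^n$. At $\lambda=0$, every optimal strategy has infinite dimension.*

For a single heading angle, Eq. 4 gives $2\sigma^{-1}\sqrt{\log(1/\lambda)}$ up to a bounded error. For a kicked pendulum on the two-dimensional torus, the leading term is $\pi\sigma^{-2}\log(1/\lambda)$. The law holds even when the agent chooses between just two actions. The lower bound also constrains architectures: an optimal agent whose belief and action are locally Lipschitz functions of a memory vector needs at least $N(K_\lambda-C)$ coordinates.

### Why the two bounds meet

We outline the mechanism here and give full proofs in Methods. Suppose that two beliefs differ by an amount $\alpha$ in a pattern that the dynamics carry to frequency $k$. Keeping them apart costs about $\lambda\alpha^2$. One step later, their difference has shrunk by $e^{-\sigma^2|k|^2/2}$. Sensor noise smooths the agent's value function, so the distinction is worth at most about $e^{-\sigma^2|k|^2}\alpha^2$. Above $K_\lambda$, merging the two beliefs lowers the cost.

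Below $K_\lambda$, we must show that the distinction has value, even if the task appears to ignore it. A worthless pattern would commute with the curvature operator of the value function. We prove that this operator is compact and nonzero, which forces such a pattern to be constant on a ball. A pattern of bandwidth $K$ cannot come closer to this than $e^{-CK}$. That factor is small enough in the exponent, compared with $e^{-\sigma^2K^2}$, to shift the cutoff by only a constant.

## Discussion

Finite-dimensional filters are usually justified as convenient approximations. In the worlds studied here, they are the exact solutions of the frugal objective. This supports a premise of [9], that pricing information should simplify an agent's representation. It also limits the reach of the phase transition found there. A lossless phase is possible for a Kalman belief, but our posteriors always contain detail that is worth less than its price.

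Equation 4 separates the size of a representation from its content. The task determines which beliefs the agent holds and how it acts on them, yet it affects their dimension only in the remainder term. Optimal strategies need not be unique, and the law applies to all of them. It therefore offers a signature of frugality that is shared by agents with different behavior.

Several limitations remain. The proofs use a compact state space, Gaussian process noise, and a sensor that responds to every mode. They do not cover sensors with finitely many channels, such as those in the cart-pole and drone examples of [9], and that case remains open. The constants are not explicit and are not uniform as the gains vanish. Finally, the theorems bound what the agent stores. They do not provide an efficient way to compute the update, and they do not show that the update is continuous.

## Methods

### Notation and evidence fields

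Integrals over $\mathbb T$ use the uniform probability measure. We write $\|\cdot\|_p$ for the corresponding norms and $f_k=\int fe_k$. The unadorned norm

$$\|f\|^2=\sum_k f_k^2/g_k^2$$

defines the Sobolev space $\mathcal H=H^r(\mathbb T)$. Since $r>n/2$, this space embeds in $C(\mathbb T)$, satisfies $\|ff'\|\le C\|f\|\|f'\|$, and contains the logarithms of its strictly positive elements.

Let $q$ be the density of $w_t$ on $\mathbb T$, which is smooth and positive. The prediction operator $T_a\mu=\int q(\cdot-F(s,a))\,\mu(ds)$ satisfies

$$(T_a\mu)_k=e^{-\sigma^2|k|^2/2}\int e_k(F(s,a))\,\mu(ds).\tag{5}$$

Let $\mathcal R$ be the set of all $T_a\mu$ with $\mu$ a probability measure and $a\in A$. Its elements are uniformly bounded below and bounded in every $C^j$. Hence $\rho$, $1/\rho$ and $\log\rho$ are bounded in $\mathcal H$ for $\rho\in\mathcal R$. The map $(\mu,a)\mapsto T_a\mu$ is continuous from the weak topology into $\mathcal H$, so $\mathcal R$ is compact.

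Let $\gamma$ be the law of $\xi=\sum_k g_kv_ke_k$, for independent standard Gaussians $v_k$. Its covariance is $\kappa(s-s')=\sum_kg_k^2e_k(s)e_k(s')$. We use three standard facts [20]. The measure $\gamma$ lives on $C(\mathbb T)$ and has $0$ in its support. The norm $\|\xi\|_\infty$ has Gaussian tails. For $f\in\mathcal H$, the law of $\xi+f$ has the Cameron–Martin density

$$L_f=\exp\big(\xi[f]-\tfrac12\|f\|^2\big),\qquad \xi[f]=\sum_kv_kf_k/g_k .$$

Define

$$X=e^{\xi-\kappa(0)/2},\qquad \nu=X\Big/\!\int X,\qquad \Gamma(ds,d\xi)=X(s)\,ds\,\gamma(d\xi).$$

An agent that predicts the density $\rho$ and then observes $o$ can form the *evidence field* $\xi=\log\rho+\sum_kg_ko_ke_k$. Given the state $s$, its law is $\gamma$ shifted by $\log\rho+\kappa(\cdot-s)$. Moreover, $L_{f+\kappa(\cdot-s)}=L_fX(s)e^{-f(s)}$. If the state actually has density $\rho'$, the pair $(s,\xi)$ therefore has law

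$$\frac{\rho'(s)}{\rho(s)}\,L_{\log\rho}(\xi)\,\Gamma(ds,d\xi).\tag{6}$$

When $\rho'=\rho$, the Bayesian posterior is $\nu$. We call a law *admissible* if it is $\Gamma$ or a mixture of the laws in Eq. 6 with $\rho,\rho'\in\mathcal R$.

For a function $V$ of the posterior and a strictly positive $\rho\in\mathcal H$, put

$$\mathcal PV(\rho)=\int L_{\log\rho}\,V(\nu)\,d\Gamma=\mathbb E_\gamma V(\rho X).\tag{7}$$

In the last expression, $V$ is extended homogeneously by $V(x)=(\int x)\,V(x/\!\int x)$. For a probability density $\rho$, this is the expected value of $V$ after one observation.

**Lemma 4.**

*(a) There is $\theta<1$ such that any two admissible laws $\Lambda,\Lambda'$ are within total variation distance $\theta$. Also, $\|d\Lambda'/d\Lambda\|_{L^2(\Lambda)}\le C$, and $\|h\|_{L^p(\Lambda)}\le C_{p,p'}\|h\|_{L^{p'}(\Lambda')}$ for $1\le p<p'$.*

*(b) If $V\in L^2(\Gamma)$, then $\mathcal PV$ is smooth on the positive cone of $\mathcal H$. On any set where $\|\log\rho\|$ is bounded, its $j$th derivative has norm at most $C_j\|V\|_{L^2(\Gamma)}$.*

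*Proof.* The variables $L_{\log\rho}$ are lognormal with bounded parameters, the ratios $\rho'/\rho$ are bounded above and below, and $\int X$ has all moments. So the densities in Eq. 6 and their reciprocals are bounded in $L^p(\Gamma)$ for each finite $p$. Jensen's inequality extends this to mixtures, and Hölder's inequality gives the norm bounds. For two such densities $Z,Z'$, Cauchy–Schwarz gives

$$1\le\int\min(Z,Z')\,d\Gamma\int(1/Z+1/Z')\,d\Gamma,$$

which bounds their overlap from below.

For (b), each derivative of $f\mapsto L_f$ is $L_f$ times a polynomial in Gaussian variables. This map is thus smooth into $L^2(\Gamma)$, with derivatives bounded on bounded sets. Compose it with $\rho\mapsto\log\rho$. ∎

### Reducing strategies to beliefs

A *canonical strategy* has memory $b=(\mu,a)$, where $\mu$ is its true belief. It predicts $T_a\mu$, computes $\nu$ from the next observation, and draws its next memory from a kernel that depends only on $\nu$.

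**Lemma 5.** *Every strategy has a canonical version with the same cost and the same law of $(s,\mu,a)$. An optimal strategy exists.*

*Proof.* For any strategy, the stationary triple $(\nu_t,\mu_t,a_t)$ satisfies

$$\mathbb E[\nu\mid\mu,a]=\mu,\qquad \mathbb E\,V(\nu)=\mathbb E\,\mathcal PV(T_a\mu)\tag{8}$$

for every weakly continuous $V$. The first identity holds because $b_t$ is independent of $s_t$ given $(b_{t-1},o_t)$. The second follows from stationarity. The cost is

$$J=\mathbb E\int\ell(\cdot,a)\,d\mu+\lambda\,\mathbb E\,\mathrm{KL}(\mu\,\|\,\bar p),\qquad \bar p=\mathbb E\mu .$$

Conversely, take any joint law satisfying Eq. 8, and update the memory using the conditional law of $(\mu,a)$ given $\nu$. Start with the prescribed law of $(\mu,a)$ and with $s\sim\mu$. The second identity shows that the next posterior, and hence the next memory, has the prescribed law. The first shows that the next state has conditional law $\mu$ given that memory. This defines a stationary canonical strategy.

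The joint laws satisfying Eq. 8 form a weakly closed subset of a compact space. The set is nonempty, since a constant action has a stationary law. The cost is lower semicontinuous because relative entropy is nonnegative and jointly lower semicontinuous. The minimum is therefore attained. ∎

### An exchange inequality

Fix an optimal canonical strategy with cost $J$. Unmarked probabilities and expectations refer to its stationary variables $(s,\xi,b)$. Given $(\xi,b)$, the state has law $\nu$. Let $\Lambda$ be the law of $(s,\xi)$, which is admissible. Let $\pi$ be the law of $(s,b)$ and $P$ its transition kernel. The canonical update defines $P$ from any pair $(\mu,a)$, including pairs that the strategy never uses.

The density $\bar p$ is bounded above and below, and $\mu=\mathbb E[\nu\mid b]$ has a positive density. Put $i(s,b)=\log(\mu(s)/\bar p(s))$. We have $\mathbb E[1/\mu(s)]=1$ and

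$$\mathbb E\mu(s)=\mathbb E\int\mu^2\le\mathbb E\int\nu^2\le \mathbb E\, e^{2\|\xi\|_\infty}\le C.$$

Thus $\mathbb Ee^{|i|}\le C$.

Each row of $P$, and $\pi$ itself, is the image of an admissible law under one fixed kernel. By Lemma 4(a), $P$ maps $L^2(\pi)$ into bounded functions and contracts oscillations by $\theta$. With $h=\ell+\lambda i$, we have $\mathbb Eh=J$, so the relative value

$$U=h+\sum_{t\ge1}P^t(h-J)$$

is well defined and satisfies $U-PU=h-J$. Put $V(\nu)=\mathbb E[U\mid\nu]-J$. For each finite $p$, its $L^p$ norm under any admissible law is at most $C_p(1+\lambda)$. Define

$$S(\mu,a)=\int\ell(\cdot,a)\,d\mu+\mathcal PV(T_a\mu),\qquad G(\mu,a)=\lambda\,\mathrm{KL}(\mu\,\|\,\bar p)+S(\mu,a).$$

Integrating $U=h+PU-J$ against $\mu$ gives $\mathbb E[U\mid b]=G(b)$.

The next lemma says that no collection of situations can profitably be reassigned to a new memory state. Its static prototype is the first-order condition for backward martingale transport ([16]; Lemma 2.9 of [17]). Here the reassignment also changes the stationary law.

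**Lemma 6.** *If $\phi(\xi,b)\ge0$ is bounded, $\mathbb E\phi=1$, and $a_*\in A$, then*

$$\mathbb E[\phi U]\le G(\mathbb E[\phi\nu],a_*).\tag{9}$$

*Proof.* Put $\mu_*=\mathbb E[\phi\nu]$. Add a memory state $*$ that acts and predicts as $(\mu_*,a_*)$ would. After drawing $b$, replace it by $*$ with probability $\eta\phi(\xi,b)$, where $\eta$ is small. Set $i(s,*)=\log(\mu_*(s)/\bar p(s))$ and extend $h$ and $U=h+PU-J$ accordingly. Then $\int U(s,*)\,d\mu_*=G(\mu_*,a_*)$. Also $U(\cdot,*)\in L^2(\mu_*)$, because $\mu_*\le\|\phi\|_\infty\bar p$.

The chain $(s,\xi)$ has an original kernel $M$ and a modified kernel $M_\eta$. All their rows are admissible. By Lemma 4(a), the modified chain has a stationary law $\Lambda_\eta$, which is within $O(\eta)$ of $\Lambda$ in total variation. The identity

$$\Lambda_\eta-\Lambda=(\Lambda_\eta-\Lambda)M_\eta+\Lambda(M_\eta-M)$$

expresses the difference as a signed mixture of admissible laws with total weight $O(\eta)$. Hence $Z_\eta=d\Lambda_\eta/d\Lambda$ satisfies $\|Z_\eta-1\|_{L^2(\Lambda)}=O(\eta)$.

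Let $\pi_\eta$ be the modified law of state and memory. Its density with respect to $(1-\eta)\pi+\eta\,\mu_*\otimes\delta_*$ is then $1+O(\eta)$ in $L^2$, so the relative entropy between the two is $O(\eta^2)$. Write $\mu_b^\eta$ for the modified conditional law of the state and $\mu_b$ for the nominal one. The chain rule gives

$$I_{\pi_\eta}(s;b)\le\mathbb E_{\pi_\eta}\mathrm{KL}(\mu^\eta_b\|\bar p)=\mathbb E_{\pi_\eta}i+\mathbb E_{\pi_\eta}\mathrm{KL}(\mu_b^\eta\|\mu_b)\le\mathbb E_{\pi_\eta}i+O(\eta^2).$$

Optimality now implies $0\le\mathbb E_{\pi_\eta}(U-PU)+O(\eta^2)$. By stationarity, $\mathbb E_{\pi_\eta}U$ and $\mathbb E_{\pi_\eta}PU$ are the means of $U$ after and before the replacement. Their difference is

$$\eta\,\mathbb E\big[Z_\eta\phi\,(U(s,*)-U(s,b))\big]=\eta\big(G(\mu_*,a_*)-\mathbb E[\phi U]\big)+O(\eta^2).$$

Divide by $\eta$ and let $\eta\to0$. ∎

### Merging beliefs: proofs of Theorem 1 and Corollary 2

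Consider a segment $(\mu+t\delta,a+tu)$, $0\le t\le1$, of probability densities and actions in one convex piece of $A$. The predictions $\rho_t$ along it satisfy

$$\|\dot\rho_t\|\le\|T_a\delta\|+C|u|,\qquad \|\ddot\rho_t\|\le C(|u|^2+|u|\|\delta\|_1).$$

By Lemma 4(b), $S$ is Lipschitz and differentiable, and

$$\Big|\frac{d^2S}{dt^2}\Big|\le C(1+\lambda)\big(\|T_a\delta\|^2+|u|^2+|u|\|\delta\|_1\big).\tag{10}$$

Let $\mathcal M\subset L^1\times A$ be the support of the law of $b$. Take two points $b_0=(\mu,a)$ and $b_1=(\mu+\delta,a+u)$ of $\mathcal M$ with actions in the same piece. Choose $\phi(b)$ to give weight one half to a small ball around each. Put $\mu_*=\mathbb E[\phi\mu]$ and $a_*=\mathbb E[\phi a]$. Lemma 6 reads $\mathbb E[\phi G]\le G(\mu_*,a_*)$, or equivalently

$$\lambda\,\mathbb E[\phi\,\mathrm{KL}(\mu\|\mu_*)]\le S(\mu_*,a_*)-\mathbb E[\phi S].$$

Apply Pinsker's inequality and shrink the balls. This gives

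$$\tfrac{\lambda}{8}\|\delta\|_1^2\le S\big(\tfrac{b_0+b_1}2\big)-\tfrac12S(b_0)-\tfrac12S(b_1).$$

With $\lambda'=\min(\lambda,1)=e^{-\sigma^2K_\lambda^2}$, Eq. 10 yields

$$\lambda'\|\delta\|_1^2\le C\big(\|T_a\delta\|^2+|u|^2+|u|\|\delta\|_1\big).\tag{11}$$

Set $K=K_\lambda+C_1$. If $|k|>K$, then $|k|^2\ge K_\lambda^2+C_1|k|$. By Eq. 5, these modes contribute at most

$$2\lambda'\|\delta\|_1^2\sum_{k\ne0}g_k^{-2}e^{-\sigma^2C_1|k|}$$

to $\|T_a\delta\|^2$. For a large constant $C_1$, this is absorbed by the left side of Eq. 11. The mode $k=0$ contributes nothing. For $0<|k|\le K$,

$$\Big|\int e_k(F(s,a))\,\delta(s)\,ds\Big|\le|z_k(b_1)-z_k(b_0)|+CK|u|.$$

Absorbing the cross term in Eq. 11 and recalling that $z$ includes the action, we obtain

$$\|\delta\|_1\le C_\lambda|z(b_1)-z(b_0)|.$$

This also holds for actions in different pieces, where $|u|\ge c$ and $\|\delta\|_1\le2$. Thus $\mathcal M$ is a Lipschitz image of a subset of $\mathbb R^{m+N(K)}$, which also proves the upper bound in Theorem 3.

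An agent that stores $z$ can recover $(\mu,a)$ and perform the canonical update. The posterior $\nu$ does not depend on the constant channel $o_0=g_0+v_0$, and that channel is independent of the state, the past, and the other channels. The agent can use it as the random number needed to draw the next memory. The update then becomes a Borel function of $(z_t,o_{t+1})$. Together with Lemma 5, this proves Theorem 1. ∎

For Corollary 2, choose $j>m+N(K)$ nonconstant modes and condition on all other coefficients of $\xi$. The $j$ free coefficients have a Lebesgue density, and they parameterize $\nu$ in a locally bi-Lipschitz way. So $\nu$ almost surely avoids any fixed Borel set of dimension below $j$. Since $\mu$ lies in such a set, $\mu\ne\nu$ almost surely. The information discarded is $\mathbb E\,\mathrm{KL}(\nu\|\mu)>0$. ∎

### Comparing with free inference

By Lemma 4(a), the Bellman operator for $\lambda=0$ contracts oscillations by $\theta$, as in standard average-cost theory [21]. By Eq. 7, it preserves concavity. There are therefore a constant $J_0$ and a continuous concave function $W$ such that

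$$J_0+W(\nu)=\min_{a\in A}\Big\{\int\ell(\cdot,a)\,d\nu+\Phi(T_a\nu)\Big\},\qquad \Phi=\mathcal PW.\tag{12}$$

By Eq. 8 and concavity, every strategy has $\mathbb E\ell\ge J_0+\mathbb EW(\mu)-\mathbb EW(\nu)\ge J_0$.

The function $\Phi$ is smooth, concave and homogeneous of degree one. So $\Phi(\rho)=\min_{\rho'\in\mathcal R}D\Phi(\rho')[\rho]$ for $\rho\in\mathcal R$, and

$$W(x)=\min_{a\in A,\ \rho'\in\mathcal R}\int\beta_{a,\rho'}\,x,\qquad \beta_{a,\rho'}(s)=\ell(s,a)-J_0+D\Phi(\rho')\big[q(\cdot-F(s,a))\big].\tag{13}$$

The functions $\beta_{a,\rho'}$ are bounded in every $C^j$. Let $\beta(x)$ be a measurable choice of minimizer.

**Lemma 7.** *For $0\le\lambda\le1$ and $\rho\in\mathcal R$, $\ \|D^2\mathcal PV(\rho)-D^2\Phi(\rho)\|\le C\lambda^{1/4}$.*

*Proof.* We first claim that, almost surely,

$$V(\nu)+J\le\lambda\,\mathrm{KL}(\nu\|\bar p)+S(\nu,a)\quad\text{for all }a\in A.$$

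Fix $a$, and suppose that the inequality fails by a fixed margin on a set of positive probability. Take $\phi$ to be the normalized indicator of a subset with positive probability and small $L^1$ diameter. Since relative entropy is convex and $S$ is Lipschitz, this contradicts Lemma 6. A countable dense set of actions gives the claim.

Let $a(\nu)$ be a measurable minimizer in Eq. 12, and define the kernel $P_0$ by $P_0Y(\nu)=\mathcal PY(T_{a(\nu)}\nu)$. It contracts oscillations by $\theta$, and its invariant law is the $\nu$-marginal of an admissible law $\Lambda_0$. Put $Y=V-W$ and $y=Y-P_0Y$. Subtracting Eq. 12 from the claim and using $J\ge J_0$ gives

$$y\le\lambda\,\mathrm{KL}(\nu\|\bar p)\le\lambda(2\|\xi\|_\infty+C).$$

Since $y$ has mean zero under $\Lambda_0$, it follows that $\|y\|_{L^1(\Lambda_0)}\le C\lambda$. Also $\|y\|_{L^9(\Lambda_0)}\le C$. Interpolation gives $\|y\|_{L^3(\Lambda_0)}\le C\lambda^{1/4}$. By Lemma 4(a), both $\|y\|_{L^2(\Gamma)}$ and $\sup|P_0y|$ are at most $C\lambda^{1/4}$. Hence

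$$Y-\int Y\,d\Lambda_0=\sum_{t\ge0}P_0^ty$$

has $L^2(\Gamma)$ norm at most $C\lambda^{1/4}$. Adding a constant to $Y$ changes $\mathcal PY$ only by a linear function, so Lemma 4(b) finishes the proof. ∎

### Every resolvable pattern has value

We use the following spectral inequality [22]. For each ball $B\subset\mathbb T$, there is a constant $C$ such that every trigonometric polynomial $y$ with frequencies $|k|\le K$ satisfies

$$\|y\|_2\le Ce^{CK}\|y\|_{L^2(B)}.\tag{14}$$

By translation invariance, $C$ does not depend on the center of $B$.

**Lemma 8.** *Assume (H2). There are constants $C$ and $K_1$ such that the following holds for $K\ge K_1$ and $\rho\in\mathcal R$. If $\zeta\in\mathcal H$ satisfies $\int\zeta=0$ and $|\zeta_k|\le e^{\sigma^2(K^2-|k|^2/2)}\|\zeta\|$ for all $k$, then*

$$-D^2\Phi(\rho)[\zeta,\zeta]\ge e^{-CK}\|\zeta\|^2 .$$

*Proof.* For $f\in\mathcal H$, define the positive semidefinite form

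$$H_f(\varphi,\varphi')=-D^2\Phi(e^f)[e^f\varphi,e^f\varphi'].$$

The form and its derivatives in $f$ are bounded on bounded sets. Normalize $\|\zeta\|=1$, and put $\psi=\zeta/\rho$ and $\varepsilon=H_{\log\rho}(\psi,\psi)$. Then $\|\psi\|\le C$. We must bound $\varepsilon$ from below, and may assume $\varepsilon\le1$.

*Step 1: small curvature spreads to other predictions.* By Eq. 7 and the Cameron–Martin formula, $H_f(\varphi,\varphi)=\lim_{t\to0}t^{-2}\,\mathbb E_\gamma[L_f\Delta_t]$, where

$$\Delta_t=2W(X)-W((1+t\varphi)X)-W((1-t\varphi)X)\ge0 .$$

For $f,f'\in\mathcal H$, we have $L_{f'}=e^{\|f'-f\|^2/2}(L_fL_{2f'-f})^{1/2}$. Cauchy–Schwarz therefore gives

$$H_{f'}(\varphi,\varphi)\le e^{\|f'-f\|^2/2}\big(H_f(\varphi,\varphi)\,H_{2f'-f}(\varphi,\varphi)\big)^{1/2}.\tag{15}$$

Take $f=\log\rho$ and $\varphi=\psi$. It follows that $|H_{f'}(\psi,\varphi')|\le C\varepsilon^{1/4}$ whenever $\|f'\|,\|\varphi'\|\le1$.

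*Step 2: a commutator bound.* Fix $\|\varphi\|,\|\varphi'\|\le1$. The function $t\mapsto H_{t\varphi}(\psi,\varphi')$ is $O(\varepsilon^{1/4})$ on $[-1,1]$ and has a bounded second derivative. Taylor's formula with step $\varepsilon^{1/8}$ shows that its derivative at zero is $O(\varepsilon^{1/8})$. That derivative equals

$$-D^3\Phi(1)[\varphi,\psi,\varphi']+H_0(\psi\varphi,\varphi')+H_0(\psi,\varphi\varphi').$$

The first and last terms are symmetric in $\varphi$ and $\varphi'$. Exchanging them and subtracting gives, for all $\varphi,\varphi'\in\mathcal H$,

$$|H_0(\psi\varphi,\varphi')-H_0(\varphi,\psi\varphi')|\le C\varepsilon^{1/8}\|\varphi\|\|\varphi'\|.\tag{16}$$

*Step 3: the curvature operator is compact.* Since $\beta(x)$ is a supergradient of $W$ and $\Phi$ is differentiable,

$$D\Phi(e^f)[\varphi']=\mathbb E_\gamma\int\beta(e^fX)X\varphi'=\mathbb E_\gamma\Big[L_f\int\beta(X)Xe^{-f}\varphi'\Big].$$

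Differentiate at $f=0$, and let $\beta_k$ be the random Fourier coefficients of $\beta(X)$. We obtain $H_0(\varphi,\varphi')=\int(\mathsf H\varphi)\varphi'$, where

$$\mathsf H=-\sum_ke_k\,\mathsf B_{\beta_k},\qquad (\mathsf B_Y\varphi)(s)=\mathbb E_\gamma\big[Y X(s)\,(\xi[\varphi]-\varphi(s))\big]$$

for a real random variable $Y$.

We have $\mathbb E_\gamma X(s)X(s')=e^{\kappa(s-s')}$. So the coefficients $X_k$ are orthogonal in $L^2(\gamma)$, and their second moments are the Fourier multipliers of $e^\kappa$. Because $2r>n$, we have $\sum_jg_j^2g_{k-j}^2\le Cg_k^2$. Expanding the exponential then gives $\mathbb E_\gamma X_k^2\le Cg_k^2$. Bessel's inequality yields

$$\|\mathbb E_\gamma[YX]\|\le C\|Y\|_{L^2(\gamma)}.$$

Applying this to $Y$ and to $Y\xi[\varphi]$ shows that $\mathsf B_Y$ has norm at most $C\|Y\|_{L^4(\gamma)}$ on $\mathcal H$.

Weighting $\gamma$ by $X(s)$ keeps the $v_k$ independent and gives $\xi[\varphi]$ the mean $\varphi(s)$. Suppose that $Y$ depends on finitely many $v_k$. Then $\mathsf B_Y\varphi=0$ whenever the corresponding coefficients of $\varphi$ vanish, so $\mathsf B_Y$ has finite rank. By density, $\mathsf B_Y$ is compact for every $Y\in L^4(\gamma)$. The $\beta_k$ decay uniformly, faster than any power of $|k|$. The series for $\mathsf H$ thus converges in operator norm, and $\mathsf H$ is compact on $\mathcal H$.

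*Step 4: the curvature operator is nonzero.* Suppose that $\mathsf H=0$. By Eq. 15, every $H_f$ vanishes, so $\Phi$ is additive on the positive cone. For positive $x,x'\in\mathcal H$, the quantity

$$W((x+x')X)-W(xX)-W(x'X)$$

is nonnegative, is continuous in $\xi$, and has mean zero. It must vanish at $\xi=0$, so $W$ is additive on that cone.

Let $\beta=\beta(1)$ and $0<x<1$. The inequalities $W(x)\le\int\beta x$ and $W(1-x)\le\int\beta(1-x)$ add up to an equality, so each is an equality. By scaling and density, $W(x)=\int\beta x$ for all positive continuous $x$. Hence $\Phi(\rho')=\int\beta\rho'$. For the action $a$ that defines $\beta$, Eq. 13 becomes

$$\beta(s)=\ell(s,a)-J_0+\mathbb E\,\beta(F(s,a)+w).$$

Integrating against the stationary law under $a$ shows that this constant action attains $J_0$. This contradicts (H2).

*Step 5: $\psi$ is nearly constant on a ball.* We argue as for symmetrizable operators [23]. Choose $\varphi$ with $\mathsf H\varphi\ne0$. Since $\mathsf H$ is symmetric for the $L^2$ inner product, the sequence $\|\mathsf H^j\varphi\|_2$ is log-convex, so it decays at most geometrically. The compact operator $\mathsf H$ therefore has a nonzero eigenvalue $\vartheta$, which is real by symmetry. Its eigenspace $\mathcal E\subset\mathcal H$ is finite-dimensional and depends only on the world.

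Let $\|x\|_-^2=\sum_kg_k^2x_k^2$ be the norm of the dual space of $\mathcal H$ under the $L^2$ pairing. The transpose of $\mathsf H$ extends $\mathsf H$ to this space. By Riesz–Schauder theory, the transpose of $\mathsf H-\vartheta$ has closed range and a kernel of dimension $\dim\mathcal E$. That kernel is therefore $\mathcal E$. The $L^2$ projection $\Pi$ onto $\mathcal E$ is bounded for $\|\cdot\|_-$, so

$$\|(1-\Pi)x\|_-\le C\|(\mathsf H-\vartheta)x\|_-\qquad(x\in\mathcal H).$$

The map $u\mapsto\Pi(\psi u)$ is symmetric on $\mathcal E$. Choose an eigenvector $u$ with $\|u\|_2=1$ and eigenvalue $\tau$, so that $|\tau|\le\|\psi\|_\infty\le C$. Equation 16 with $\varphi=u$ says that $\|(\mathsf H-\vartheta)(\psi u)\|_-\le C\varepsilon^{1/8}$. Hence $\|(\psi-\tau)u\|_-\le C\varepsilon^{1/8}$. Since $\|x\|_2^2\le\|x\|\|x\|_-$, we get

$$\|(\psi-\tau)u\|_2\le C\varepsilon^{1/16}.$$

The unit sphere of $\mathcal E$ is equicontinuous, so $|u|\ge1/2$ on some ball $B$ of fixed radius. The function $y=\zeta-\tau\rho=\rho(\psi-\tau)$ thus satisfies $\|y\|_{L^2(B)}\le C\varepsilon^{1/16}$.

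*Step 6: limited bandwidth prevents this.* Since $\int\zeta=0$, we have $\zeta=y-(\int y)\rho$, and so $\|y\|\ge c$. By hypothesis and Eq. 5, $|y_k|\le Ce^{\sigma^2(K^2-|k|^2/2)}$. The part of $y$ with frequencies above $2K$ therefore has $\mathcal H$ norm at most $Ce^{-\sigma^2K^2/3}$. For large $K$, the remaining part has $L^2$ norm at least $cK^{-r}$. Equation 14 gives

$$C\varepsilon^{1/16}\ge cK^{-r}e^{-CK}-Ce^{-\sigma^2K^2/3}.$$

Enlarging $C$ and $K_1$ yields $\varepsilon\ge e^{-CK}$. ∎

### Splitting beliefs: proof of Theorem 3

It remains to prove the lower bound. We show that a small set of memory states cannot carry much probability, since otherwise it could profitably be merged and then split in two.

Let $\lambda\le1$, let $K$ be large, and write $N=N(K)$. Constants depend on $K$ only when this is indicated. The density of $\xi$ with respect to $\gamma$ is bounded in $L^2(\gamma)$. There is thus a constant $M$ such that, with probability at least $3/4$, both this density and $\|\xi\|_\infty$ are at most $M$. Call this event $\mathcal G$.

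Let $\mathcal U$ be a Borel set of memory states with probability $p>0$ and diameter at most $R$. Assume that its actions lie in one convex piece and that $\Pr(\mathcal G\mid\mathcal U)\ge1/2$. Its centroid $(\bar\mu,\bar a)=\mathbb E[(\mu,a)\mid\mathcal U]$ then satisfies $\bar\mu\ge\frac12e^{-2M}$. Convexity of relative entropy, together with Taylor expansion of $S$ at the centroid using Eq. 10, gives

$$\mathbb E[G\mid\mathcal U]\ge G(\bar\mu,\bar a)-CR^2.\tag{17}$$

*The evidence behind $\mathcal U$ is spread out.* Put $h_k=e_k(F(\cdot,\bar a))$ for $0<|k|\le K$. By (H1), $F(\cdot,\bar a)$ is a covering of the torus. It carries the uniform measure to a density bounded above and below, uniformly in $\bar a$. In particular, the $h_k$ span an $N$-dimensional subspace of $\mathcal H$.

Let $u_1,\dots,u_N$ be an $\mathcal H$-orthonormal basis of this subspace. Write $\xi=x+y$ with $x=\sum_j\xi[u_j]u_j$. Under $\gamma$, the part $x$ is a standard Gaussian vector independent of $y$.

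Let $\mathbb Q$ be the law of $\xi$ given $\mathcal U$ and $\mathcal G$. Its density with respect to $\gamma$ is at most $2M/p$. With $\mathbb Q$-probability at least one half, the density of the $y$-marginal exceeds one half. For such $y$, the conditional Lebesgue density of $x$ is at most $4M/p$. Every ball of radius $c_Kp^{1/N}$ then has conditional probability at most one half.

Draw $\xi$ and $\xi'$ from $\mathbb Q$ with a common $y$, independently given $y$. Write $\mathbb E'$ for expectation over this pair, and put $\Delta=\xi-\xi'=\sum_k\alpha_kh_k$. The preceding bound gives

$$\bar\alpha:=\mathbb E'|\alpha|\ge c_K\,p^{1/N}.\tag{18}$$

*A split that survives prediction.* Let $\nu$ and $\nu'$ be the two posteriors. The posteriors $\nu_t$ along the segment from $\xi'$ to $\xi$ lie between $e^{-2M}$ and $e^{2M}$, and $\dot\nu_t=\nu_t(\Delta-\int\nu_t\Delta)$. Using (H1) again,

$$\|\nu-\nu'\|_2\le C|\alpha|,\qquad \int\Delta\,(\nu-\nu')=\int_0^1\mathrm{Var}_{\nu_t}(\Delta)\,dt\ge c|\alpha|^2 .$$

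The vector with entries $d_k=\int h_k(\nu-\nu')$ therefore has length at least $c|\alpha|$. Fix an index $k$ with $\mathbb E'|d_k|\ge c\bar\alpha/N$.

Let $\chi(\xi)=\mathbb E'[\operatorname{sgn}d_k\mid\xi]$ on $\mathcal G$, and let $\chi=0$ elsewhere. Then $|\chi|\le1$, and $\chi$ has mean zero under $\mathbb Q$ by antisymmetry. The weights

$$\phi_\pm=\mathbf 1_{\mathcal U}(b)\,(1\pm\chi(\xi))/p$$

satisfy the hypotheses of Lemma 6. They give $\mathbb E[\phi_\pm\nu]=\bar\mu\pm\delta$, where

$$\delta=\tfrac12\Pr(\mathcal G\mid\mathcal U)\,\mathbb E'[\operatorname{sgn}(d_k)(\nu-\nu')],\qquad \|\delta\|_2\le C\bar\alpha,\qquad \int h_k\delta\ge c\bar\alpha/N .$$

Put $\zeta=T_{\bar a}\delta$. Equation 5 gives $\int\zeta=0$ and

$$\|\zeta\|\ge c\,e^{-\sigma^2K^2/2}\,\bar\alpha/N,\qquad |\zeta_j|\le C\bar\alpha\,e^{-\sigma^2|j|^2/2}\quad\text{for all }j.$$

For large $K$, the function $\zeta$ thus satisfies the hypotheses of Lemma 8.

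*The split pays for itself.* It increases the mean relative entropy by

$$\tfrac12\sum_\pm\mathrm{KL}(\bar\mu\pm\delta\,\|\,\bar\mu)\le\int\delta^2/\bar\mu\le C\bar\alpha^2 .$$

The predictions $T_{\bar a}(\bar\mu+t\delta)$ lie in $\mathcal R$ for $|t|\le1$. Lemmas 7 and 8 therefore give

$$\tfrac12\sum_\pm G(\bar\mu\pm\delta,\bar a)-G(\bar\mu,\bar a)\le C\lambda\bar\alpha^2-\tfrac12\big(e^{-CK}-C\lambda^{1/4}\big)\|\zeta\|^2 .$$

Suppose that

$$\lambda\le e^{-\sigma^2K^2-2\sigma^2C_2K}.\tag{19}$$

Since $N\le CK^n$, we can choose constants $C_2$ and $K_2$ so that, for all $K\ge K_2$, the right side of the preceding bound is at most $-c_K\bar\alpha^2$.

Averaging Eq. 9 over $\phi_\pm$ gives $\mathbb E[G\mid\mathcal U]\le\frac12\sum_\pm G(\bar\mu\pm\delta,\bar a)$. Combining this with Eq. 17 shows that $c_K\bar\alpha^2\le CR^2$. By Eq. 18,

$$p\le C_KR^N.\tag{20}$$

*From mass to dimension.* Cover any set of probability one by countably many sets whose diameters $R_j$ are smaller than the distance between pieces of $A$. By taking closures and removing overlaps, we may assume that these sets are Borel and disjoint. Since $\Pr(\mathcal G)\ge3/4$, those with $\Pr(\mathcal G\mid\mathcal U)<1/2$ have total probability at most one half. The others obey Eq. 20, so

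$$\sum_jR_j^N\ge\frac1{2C_K}.$$

The set has positive $N$-dimensional Hausdorff measure, and hence $d\ge N(K)$.

For $\lambda>0$, take $K=K_\lambda-C_2$. This satisfies Eq. 19 whenever $K\ge K_2$. So $d\ge N(K_\lambda-C_2-K_2)$ at every price, the bound being trivial in the remaining cases. For $\lambda=0$, every large $K$ satisfies Eq. 19, and $d=\infty$. Finally, the lattice count $N(K)=\omega_nK^n+O(K^{n-1})$ gives Eq. 4. ∎
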